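# Concavity of the log-likelihood for gradient maps of stationary random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

The concavity theorem for g-flat models is extended from random vectors to square-integrable stationary random fields on a countable amenable group. The expected log-likelihood per site is shown to be strongly concave on the cone of all stationary gradient maps, with the best constant and without smoothness, locality or mixing assumptions. We determine exactly the data laws for which concavity extends to randomized gradients. If the data have a finite differential entropy rate, we also obtain an exact integral formula on every segment whose midpoint has a finite log-likelihood. In the interior of such a segment the log-likelihood is real-analytic and all its derivatives of positive even order are nonpositive.

Keywords: entropy rate, g-flat model, gradient representation, optimal stationary coupling, stationary random field, strong concavity.

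## 1 Introduction

In this paper we study the likelihood of gradient models when the data form an infinite stationary array.

Let us begin with a random vector in $\mathbb R^m$. A smooth strictly convex function $\psi$ whose gradient is onto defines the density
$$p[\nabla\psi](x)=\phi(\nabla\psi(x))\det\nabla^2\psi(x),$$
where $\phi$ is the standard normal density. Sei (2006) called a model *g-flat* if $\nabla\psi$ is affine in the parameter, and proved in his Theorem 8 that its log-likelihood is concave. He treated periodic time series in the same way and left stationary processes for further study (Section 4.2 there).

For a stationary field $X$, a gradient map is a shift-equivariant map $Y=g(X)$ that gives an optimal stationary coupling. It may be discontinuous and depend on infinitely many coordinates, so no Jacobian determinant is given in advance. The expected log-likelihood per site nevertheless has a natural extension. Up to a term depending only on $X$, it is
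$$\ell(Y)=h(Y)-\frac12\|Y\|^2-\frac m2\log(2\pi),$$
where $h$ is the differential entropy rate and $\|Y\|^2$ is the second moment at one site. We also allow *randomized* gradients, that is, optimal couplings in which $Y$ is not a function of $X$.

We prove three results for square-integrable stationary fields on a countable amenable group. Put $Y^\theta=(1-\theta)Y^0+\theta Y^1$.

First, any two gradient maps of $X$ satisfy
$$\ell(Y^\theta)\ge(1-\theta)\ell(Y^0)+\theta\ell(Y^1)+\frac{\theta(1-\theta)}2\|Y^0-Y^1\|^2,\qquad 0<\theta<1, \tag{1}$$
where the value $-\infty$ is allowed. This follows from a Brunn–Minkowski inequality for entropy rates (Theorem 9). Sei's theorem is contained in the case of a single site.

Second, (1) holds for all randomized gradients if and only if some gradient map has a finite log-likelihood. This is also equivalent to the condition that every gradient has zero conditional entropy rate given $X$ (Theorem 10).

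Third, if $h(X)$ and $\ell(Y^{1/2})$ are finite, there is a probability measure $\nu$ on $[-1,1]$ such that
$$h(Y^\theta)=h(Y^{1/2})+m\int\log\bigl(1+(2\theta-1)\lambda\bigr)\,\nu(\mathrm d\lambda),\qquad 0\le\theta\le1 \tag{2}$$
(Theorem 14). Thus the entropy rate has the same form as the log-determinant of a pencil of positive matrices. For linear filters, (2) is a consequence of the Szegő–Kolmogorov formula.

We mention the closest earlier work. In finite dimensions, (1) is the convexity of relative entropy along generalized geodesics (Ambrosio et al. 2005, Chapter 9), which goes back to McCann (1997). Sei (2013) extended his theorem to products of spheres and Euclidean spaces. Optimal stationary couplings were studied by Gray et al. (1975), and Rüschendorf & Sei (2012) constructed examples from shifted sums of gradients. Kolesnikov & Zaev (2017) gave sufficient conditions for the existence of an optimal map from a stationary law to white noise and applied them to certain Gibbs measures. For stationary point processes, Erbar et al. (2023) proved convexity of the specific entropy along geodesics, which corresponds to the case $Y^0=X$. Herry & Leblé (2025) used displacement convexity for lattice spin systems. We are not aware of earlier versions of Theorems 9, 10 and 14 for infinite groups.

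Section 2 defines gradients and their log-likelihood. Section 3 proves the concavity theorem and determines its range of validity. The exact formula is derived in Section 4, and Section 5 discusses limitations. Two entropy lemmas are proved in the Appendix.

## 2 The gradients of stationary fields

### 2.1 Definition and basic properties

Let $\Gamma$ be a countable amenable group with identity $e$. Fix finite *windows* $\Lambda_n\subset\Gamma$ with $|\Lambda_ns\,\triangle\,\Lambda_n|/|\Lambda_n|\to0$ for every $s\in\Gamma$. The main example is $\mathbb Z^d$ with cubes. Finite groups are allowed.

A *field* is an array $X=(X_s)_{s\in\Gamma}$ of square-integrable vectors in $\mathbb R^m$ such that $(X_{ts})_s$ has the law of $X$ for every $t$. Fields that appear together are assumed to be jointly stationary. *White noise* is the field of independent standard normal vectors. The letter $B$, with or without a superscript, denotes a white noise independent of the variables introduced before it.

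Two stationary laws with a common marginal field can be *glued* by making them conditionally independent given that field. The resulting law is stationary.

We write $\langle X,Y\rangle=\mathrm E[X_e^\top Y_e]$ and $\|X\|^2=\langle X,X\rangle$. On a window with $N$ sites we use the compatible notation $\langle R,R'\rangle=N^{-1}\mathrm E[R^\top R']$. The restriction $X_\Lambda$ is often written as $X$.

**Definition 1** (gradient)**.** A field $Y$ is a *gradient* of $X$ if the law of $(X,Y)$ maximizes $\langle X,Y\rangle$ among all stationary couplings of the two marginal laws. It is a *gradient map* if, in addition, $Y$ is a measurable function of $X$. □

For $\Gamma=\{e\}$, a gradient is a vector with $Y\in\partial\psi(X)$ for some convex $\psi$ (Villani 2003, Theorem 2.12).

We pass from windows to fields as follows. Let $R^n$ be a random array on $\Lambda_n$, extended by a constant outside, and let $t_n$ be independent and uniform on $\Lambda_n$. We say that $R^n$ *converges locally* to $R$ if $(R^n_{t_ns})_s$ converges in law to $R$ in the product topology. If $\|R^n\|$ is bounded, a subsequence converges locally by tightness. The limit is stationary by the choice of the windows. Inner products of components with fixed one-site laws pass to the limit by uniform integrability.

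**Lemma 2.** (i) The gradients of $X$ form a convex cone containing $X$.

(ii) If $Y$ is a gradient of $X$ and $\alpha>0$, then $X$ is a function of $V=Y+\alpha X$.

(iii) Let $Y$ be a gradient of $X$. Let $\Delta_n(Y)$ be the maximum of $\langle X',Y'\rangle-\langle X,Y\rangle$ over all couplings $(X',Y')$ of the laws of $X_{\Lambda_n}$ and $Y_{\Lambda_n}$. Then $\Delta_n(Y)\to0$.

*Proof.* (i) Let $X'$ have the law of $X$ and be coupled with $c_0Y^0+c_1Y^1$, where $c_i\ge0$. Glue this coupling to $(X,Y^0,Y^1)$ and add the inequalities $c_i\langle X',Y^i\rangle\le c_i\langle X,Y^i\rangle$. The field $X$ is a gradient by the Cauchy–Schwarz inequality.

(ii) Let $X'$ be a conditionally independent copy of $X$ given $V$. Then $\langle X',V\rangle=\langle X,V\rangle$ and $\langle X',Y\rangle\le\langle X,Y\rangle$. Hence $\langle X',X\rangle\ge\|X\|^2$, so $X'=X$. The conditional law of $X$ given $V$ is therefore a point mass.

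(iii) Every local limit of maximizing couplings is a stationary coupling, and its inner product is at most $\langle X,Y\rangle$. □

### 2.2 Entropy rates

We use $H$ for differential entropy, with value $-\infty$ when there is no density, and for Shannon entropy of finite-valued variables. Mutual information is denoted by $I$. On a window with $N$ sites put
$$\bar H=H/N,\qquad \bar I=I/N,\qquad J(G)=N^{-1}\mathrm E\log\det G$$
for a random matrix $G$. For a field $V$ and a stationary array $U$ with values in a finite alphabet, define
$$h(V)=\inf_F\frac{H(V_F)}{|F|},\qquad h(U|V)=\inf_F\frac{H(U_F|V)}{|F|}.$$
Here $F$ ranges over the nonempty finite subsets of $\Gamma$, and the conditioning is on the whole field $V$. We have $h(cV)=h(V)+m\log c$ for $c>0$.

The next two lemmas are variants of standard facts and are proved in the Appendix.

**Lemma 3.** (i) If $V^n$ converges locally to $V$ and $\|V^n\|$ is bounded, then $\limsup\bar H(V^n)\le h(V)$.

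(ii) If $(U^n,V^n)$ converges locally to $(U,V)$ and the $U^n$ have a common finite alphabet, then $\limsup\bar H(U^n|V^n)\le h(U|V)$.

(iii) The function $h$ is upper semicontinuous with respect to $\|\cdot\|$. For a fixed finite alphabet, $H(U_e|V_e)$ is upper semicontinuous under weak convergence of the joint law. □

In particular, both infima above are limits along $\Lambda_n$. Adding independent noise does not decrease entropy, so (i) also gives
$$\bar H\bigl((V+\sigma_nB)_{\Lambda_n}\bigr)\to h(V)\qquad\text{whenever }\sigma_n\to0. \tag{3}$$

**Lemma 4.** Let $R,R'$ be square-integrable arrays on a window, and let $B$ be independent of $(R,R',S)$. For $\sigma>0$ and $r=\|R-R'\|/\sigma$,
$$\bigl|\bar H(R+\sigma B|S)-\bar H(R'+\sigma B|S)\bigr|\le\sqrt m\,r+r^2/2.\qquad\square$$

We also use two published results on square-integrable random vectors. If $Z$ has a density, its optimal coupling with any given law is $(Z,\nabla\psi(Z))$ for a convex $\psi$ (Brenier 1991; Villani 2003, Theorem 2.12). If $\psi$ is convex and $Z$ and $\nabla\psi(Z)$ have densities $p$ and $q$, then $p(Z)=q(\nabla\psi(Z))\det\nabla^2\psi(Z)$ almost surely, with the Hessian in the sense of Alexandrov (McCann 1997; Villani 2003, Theorem 4.8). Consequently
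$$\bar H(\nabla\psi(Z))=\bar H(Z)+J(\nabla^2\psi(Z)) \tag{4}$$
when both entropies are finite.

If $H(Z)$ is finite, $\psi$ is strongly convex and $\nabla\psi(Z)$ is square-integrable, then these requirements hold automatically. Indeed, $\nabla\psi$ has a Lipschitz inverse and the log-determinant is bounded below.

### 2.3 The log-likelihood

**Definition 5** (log-likelihood)**.** The *log-likelihood* of a gradient $Y$ is
$$\ell(Y)=h(Y)-\frac12\|Y\|^2-\frac m2\log(2\pi).\qquad\square$$

The quantity $-\ell(Y)$ is the Kullback–Leibler divergence rate of $Y$ from white noise. Hence $\ell\le0$, with equality for white noise. The following proposition justifies the name.

**Proposition 6.** Assume $h(X)>-\infty$. Let $F\subset\Gamma$ be finite, let $f$ be a convex $\mathrm C^2$ function on $(\mathbb R^m)^F$ with bounded Hessian, and let $\alpha>0$. Put
$$\psi_n(x)=\frac\alpha2|x|^2+\sum_{t:\,tF\subset\Lambda_n}f(x_{tF}),\qquad Y_s=\alpha X_s+\sum_{u\in F}\partial_uf(X_{su^{-1}F}).$$
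Then $Y$ is a gradient map and
$$|\Lambda_n|^{-1}\,\mathrm E\log p[\nabla\psi_n](X_{\Lambda_n})\to\ell(Y)-h(X).$$

*Proof.* The first assertion is due to Rüschendorf & Sei (2012). If $X'$ has the law of $X$, then stationarity and convexity give
$$\langle X'-X,Y-\alpha X\rangle=\mathrm E[(X'_F-X_F)^\top\nabla f(X_F)]\le\mathrm Ef(X'_F)-\mathrm Ef(X_F)=0.$$

Put $V^n=\nabla\psi_n(X_{\Lambda_n})$. It differs from $Y$ only at boundary sites, so $\|V^n-Y\|\to0$. By (4) it suffices to prove $\bar H(V^n)\to h(Y)$. Lemma 3 gives the upper bound.

For the lower bound choose $\sigma_n\to0$ with $\|V^n-Y\|=o(\sigma_n)$, and solve $\nabla\psi_n(\tilde X)=V^n+\sigma_nB$. Then $\|\tilde X-X\|\le\sigma_n\sqrt m/\alpha$. By (3), Lemma 4 and (4),
$$h(Y)=\bar H(\tilde X)+J(\nabla^2\psi_n(\tilde X))+o(1).$$
Lemma 3 gives $\bar H(\tilde X)\le\bar H(X)+o(1)$. On matrices bounded below by $\alpha I$, the log-determinant is $\alpha^{-1}$-Lipschitz for the trace norm. Since $\nabla^2f$ is bounded and continuous, it follows that $J(\nabla^2\psi_n(\tilde X))=J(\nabla^2\psi_n(X))+o(1)$. Thus $h(Y)\le\bar H(V^n)+o(1)$. □

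## 3 Concavity of the log-likelihood

### 3.1 A lower bound for the entropy rate

**Definition 7** (zero entropy)**.** A *quantization* of $Y$ is an array $W_s=w(Y_s)$, where $w$ is a Borel function with finitely many values. We say that $Y$ has *zero entropy over* $X$ if $h(W|X)=0$ for every quantization $W$ of $Y$. □

Every gradient map has zero entropy over $X$.

Optimal stationary couplings need not be unique, so the optimal maps on large windows need not approach a prescribed gradient. We select the gradient by shifting the data slightly in the direction of a quantization, and then condition on that quantization.

**Lemma 8.** Let $Y^0,Y^1$ be gradients of $X$ and let $W$ be a quantization of $Y^1$. Let $\alpha,\eta>0$, $0\le\theta_i\le c_i$ and $\theta_0+\theta_1=1$. For each $i$ with $\theta_i>0$, assume that $h(Y^i)$ is finite and $Y^i$ has zero entropy over $X$.

Then, on a stationary extension, there are gradients $\hat Y^i$ of $X$ with $\|\hat Y^i-Y^i\|\le2\eta$ such that $V=c_0\hat Y^0+c_1\hat Y^1+\alpha X$ satisfies
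$$h(V)\ge\sum_{i:\,\theta_i>0}\theta_ih(Y^i)+h(W|X)-h(W|V). \tag{5}$$
Moreover $X$ is a function of $V$, so that $h(W|X)\ge h(W|V)$.

*Proof.* Choose $\mathbb R^m$-valued quantizations $W^i$ of $Y^i$ with $\|W^i-Y^i\|\le\eta$, and put $U=(W^0,W^1,W)$. Choose $n_k\uparrow\infty$ with $\Delta_{n_k}(Y^i)\le k^{-2}$ for $i=0,1$. On the window $\Lambda=\Lambda_{n_k}$ put
$$Z=X+k^{-2}B,\qquad Z^i=Z+k^{-1}W^i.$$
Let $\nabla\psi_i$ be the optimal map from the law of $Z^i$ to that of $Y^i_\Lambda$. The density of $Z^i$ is positive, so $\psi_i$ is finite everywhere. Define
$$\hat Y^{i,k}=\nabla\psi_i(Z^i),\qquad V^k=c_0\hat Y^{0,k}+c_1\hat Y^{1,k}+\alpha Z.$$
Along a subsequence, $(X,Y^0,Y^1,U,\hat Y^{0,k},\hat Y^{1,k},V^k)$ converges locally. Denote the last three components of the limit by $\hat Y^0,\hat Y^1,V$. Then $\hat Y^i$ has the law of $Y^i$ and $V=c_0\hat Y^0+c_1\hat Y^1+\alpha X$.

We first locate $\hat Y^i$. Optimality of $\nabla\psi_i$ gives
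$$\langle X+k^{-2}B+k^{-1}W^i,\ \hat Y^{i,k}-Y^i\rangle\ge0.$$
In the limit $\langle X,\hat Y^i\rangle\ge\langle X,Y^i\rangle$, so $\hat Y^i$ is a gradient. By Lemma 2, $X$ is a function of $V$. The same inequality gives
$$\langle W^i,Y^i-\hat Y^{i,k}\rangle\le k\Delta_{n_k}(Y^i)+2k^{-1}\sqrt m\,\|Y^i\|\to0.$$
Since $\|\hat Y^i\|=\|Y^i\|$, we obtain
$$\tfrac12\|Y^i-\hat Y^i\|^2=\langle Y^i,Y^i-\hat Y^i\rangle\le\langle Y^i-W^i,Y^i-\hat Y^i\rangle\le\eta\|Y^i-\hat Y^i\|.$$

We next estimate the entropy. Sums weighted by $\theta_i$ are restricted to $\theta_i>0$. Given $U_\Lambda$, the vector $V^k$ is the gradient at $Z$ of the strongly convex function
$$\Psi(z)=c_0\psi_0(z+k^{-1}W^0)+c_1\psi_1(z+k^{-1}W^1)+\frac\alpha2|z|^2.$$
Monotonicity and concavity of the log-determinant, together with (4), give
$$\bar H(V^k|U_\Lambda)-\bar H(Z|U_\Lambda)=J(\nabla^2\Psi(Z))\ge\sum_i\theta_i\bigl\{\bar H(Y^i_\Lambda)-\bar H(Z^i)\bigr\}.$$
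Apply the identity $H(R)=H(R|U_\Lambda)+H(U_\Lambda)-H(U_\Lambda|R)$ to $R=V^k$ and $R=Z$. It follows that
$$\bar H(V^k)\ge\sum_i\theta_ih(Y^i)-\sum_i\theta_i\bigl\{\bar H(Z^i)-\bar H(Z)\bigr\}+\bar H(U_\Lambda|Z)-\bar H(U_\Lambda|V^k). \tag{6}$$

Since $H(Z^i|W^i_\Lambda)=H(Z|W^i_\Lambda)$, the same identity gives
$$\bar H(Z^i)-\bar H(Z)\le\bar H(W^i_\Lambda|Z).$$
For $\theta_i>0$ the right-hand side tends to zero by Lemma 3(ii) and the zero-entropy assumption. Independence of $B$ gives $\bar H(U_\Lambda|Z)\ge h(U|X)$. Applying Lemma 3 to the two terms of (6) that contain $V^k$, we get
$$h(V)\ge\sum_i\theta_ih(Y^i)+h(U|X)-h(U|V).$$

Finally, because $X$ is a function of $V$, conditioning on the whole fields gives
$$H(U_\Lambda|X)-H(U_\Lambda|V)=I(U_\Lambda;V|X)\ge I(W_\Lambda;V|X)=H(W_\Lambda|X)-H(W_\Lambda|V).$$
Dividing by $|\Lambda|$ and passing to the limit proves (5). □

### 3.2 The concavity theorem

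**Theorem 9.** Let $X$ be any field. Let $Y^0,Y^1$ be gradient maps of $X$, or more generally gradients with zero entropy over $X$. Then
$$\mathrm e^{h(Y^0+Y^1)/m}\ge\mathrm e^{h(Y^0)/m}+\mathrm e^{h(Y^1)/m}, \tag{7}$$
and the log-likelihood satisfies (1). The constant $1/2$ in (1) cannot be increased.

*Proof.* Suppose first that both entropy rates are finite. Use Lemma 8 with $c_i=\theta_i>0$ and let $\alpha,\eta\to0$. Lemma 3(iii) yields
$$h(\theta_0Y^0+\theta_1Y^1)\ge\theta_0h(Y^0)+\theta_1h(Y^1). \tag{8}$$
This inequality is trivial if one rate is $-\infty$. It implies (1), because
$$\|Y^\theta\|^2=(1-\theta)\|Y^0\|^2+\theta\|Y^1\|^2-\theta(1-\theta)\|Y^0-Y^1\|^2.$$

For finite rates, (7) follows by applying (8) to the fields $Y^i/\theta_i$, with $\theta_i$ proportional to $\mathrm e^{h(Y^i)/m}$. If exactly one rate is finite, say $h(Y^0)$, use Lemma 8 with $c_0=c_1=\theta_0=1$ and again let $\alpha,\eta\to0$. If neither is finite, (7) is trivial.

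Equality holds in (1) when $h(Y^0)$ is finite and $Y^1-Y^0$ is a nonzero deterministic constant. This proves sharpness. □

The next theorem decides when the restriction on the gradients can be removed. It also shows that otherwise $\ell=-\infty$ on all gradient maps.

**Theorem 10.** For a field $X$ the following conditions are equivalent.

(a) Inequality (1) holds for all pairs of gradients of $X$.

(b) The optimal stationary coupling of $X$ with white noise is unique and is a gradient map.

(c) Some gradient map of $X$ has a finite log-likelihood.

(d) Every gradient of $X$ has zero entropy over $X$.

Under these conditions, (7) also holds for all pairs of gradients.

*Proof.* The implication (d)⇒(a) and the last sentence follow from Theorem 9. The implication (b)⇒(c) is immediate.

Assume (a). An optimal coupling with white noise exists by compactness. Take any two such couplings, possibly equal, and glue them over $X$ to obtain $(X,Y^0,Y^1)$. Since $\ell(Y^0)=\ell(Y^1)=0$ and $\ell\le0$, inequality (1) forces $Y^0=Y^1$. Thus the couplings coincide. Conditional independence shows that $Y^0$ is a function of $X$, which proves (b).

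Assume (c), and let $Y^0$ be a gradient map with finite $h(Y^0)$. Let $Y^1$ be any gradient and $W$ any quantization of it. Apply Lemma 8 with $c_0=\theta_0=1$ and $c_1=\alpha$. Since $X$ and $Y^0$ are functions of $V$, so is
$$R=(V-Y^0-\alpha X)/\alpha,$$
and $\|R-Y^1\|\le2\eta(1+1/\alpha)$.

Fix $\alpha$ and let $\eta\to0$. By Lemma 3(iii),
$$\limsup h(W|V)\le\limsup H(W_e|R_e)\le H(W_e|Y^1_e)=0.$$
Hence (5) gives
$$h(Y^0+\alpha Y^1+\alpha X)\ge h(Y^0)+h(W|X).$$
As $\alpha\to0$, the upper limit of the left-hand side is at most the finite number $h(Y^0)$. Therefore $h(W|X)=0$, which is (d). □

**Remark 11.** Let $\Gamma=\{e\}$ and let $X$ be uniform on a ball centered at $x$. For the $\mathrm C^2$ potentials of Sei (2006) we have $\ell(\nabla\psi(X))-h(X)=\mathrm E\log p[\nabla\psi](X)$. Shrinking the ball in (1) recovers his pointwise Theorem 8. For this group, (d) says that every optimal coupling from $X$ is a map. Laws with that property were characterized by Gigli (2011). □

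**Corollary 12.** Assume the conditions of Theorem 10, and let $Y^*$ be the white noise in (b). Then every gradient $Y$ satisfies $\ell(Y)\le-\frac12\|Y-Y^*\|^2$. Moreover $X$ has zero entropy over $Y^*$.

*Proof.* In (1) take $Y^0=Y^*$ and $Y^1=Y$, use $\ell(Y^\theta)\le0$, divide by $\theta$ and let $\theta\to0$. For the second assertion, note that $X$ is a gradient of $Y^*$ and that $Y^*$ satisfies (c) with the identity map. □

The first assertion is a stationary form of the generalized Talagrand inequality (see Kolesnikov & Zaev 2017, Theorem 2.2).

### 3.3 Examples

**Example 1** (Finite entropy rate)**.** If $h(X)>-\infty$, the identity map verifies (c). Hence (1) and (7) hold for all gradients. These need not be maps: one can add to every $X_s$ the same random vector, independent of $X$. □

**Example 2** (Singular independent data)**.** Let $m=1$ and let the $X_s$ be independent with a common atomless law. The increasing map to the standard normal law, applied at each site, verifies (c). This includes the Cantor distribution, for which $h(X)=-\infty$. □

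**Example 3** (Gaussian fields)**.** Let $X$ be a centered real Gaussian field on $\mathbb Z^d$. Let $f$ be the density of the absolutely continuous part of its spectral measure with respect to normalized Lebesgue measure. Then (1) holds for all gradients if and only if $f>0$ almost everywhere.

Indeed, by the Cauchy–Schwarz inequality, the cross-spectral measure of any stationary coupling with white noise has a density of modulus at most $\sqrt f$. Thus $\langle X,Y\rangle\le\int\sqrt f$. Let $E$ be a symmetric version of $\{f>0\}$ that carries no singular spectral mass. Filter $X$ by $1_Ef^{-1/2}$, filter $B$ by $1_{E^c}$, and add the results. The sum is a white noise attaining the bound. If $E^c$ is null, this gives (c). Otherwise the sum is not a function of $X$, and (b) fails. □

## 4 An exact formula

Throughout this section $h(X)>-\infty$ and $Y^0,Y^1$ are gradients of $X$. By Example 1 and (7), any gradients $Y,Y'$ satisfy
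$$h(Y+Y')\ge h(Y). \tag{9}$$
In particular, $Z^\theta=X+Y^\theta$ has a finite entropy rate.

We first show that $X$ is almost an affine function of $Z^i$ at a suitable small scale. We then compute entropies at that scale. For random arrays, $o(\sigma)$ refers to the norm $\|\cdot\|$.

### 4.1 Affine approximation at a small scale

The selection of a scale below follows the idea of quantitative differentiation by the heat flow (see Hytönen & Naor 2019).

**Lemma 13.** There are windows $\Lambda_{n_k}$ with $n_k\to\infty$ and positive numbers $\sigma=\sigma_k\to0$ with the following properties on these windows, as $k\to\infty$.

(i) For each $\theta\in[0,1]$ there is a 1-Lipschitz map $\Phi_\theta$ with $X=\Phi_\theta(Z^\theta)+o(\sigma)$.

(ii) Put $S^i=Z^i+\sigma B^i$ for $i=0,1$. There are a smooth map $a_i$, whose Jacobian matrix is symmetric and lies between $0$ and $I$, and a standard normal vector $\xi^i$ independent of $S^i$, such that
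$$Z^i=S^i+\sigma\xi^i+o(\sigma),\qquad X=a_i(S^i)+\sigma D_i\xi^i+o(\sigma), \tag{10}$$
where $D_i=\nabla a_i(S^i)$.

*Proof.* Put $\kappa=k^{-k-1}$. By Lemma 3(iii) choose $0<t\le1/k$ with $h(Z^i+\sqrt tB)\le h(Z^i)+\kappa$ for $i=0,1$. Then choose $n_k\ge k$ so that, on $\Lambda_{n_k}$,
$$\bar H(Z^i+\sqrt tB)\le h(Z^i)+2\kappa,\qquad \Delta_{n_k}(Y^i)\le t\kappa. \tag{11}$$
We shall take $\sigma^2=tk^{-j}$ for some $0\le j<k$. For every such choice $t\kappa=o(\sigma^2)$.

(i) By Kantorovich duality (Villani 2003, Chapter 2) there are closed convex functions $\psi_i$, with conjugates $\psi_i^*$, such that
$$\mathrm E[\psi_i(X)+\psi_i^*(Y^i)-X^\top Y^i]\le Nt\kappa.$$
The same bound holds for $\psi_\theta=(1-\theta)\psi_0+\theta\psi_1$ and $Y^\theta$, since $\psi_\theta^*(Y^\theta)\le(1-\theta)\psi_0^*(Y^0)+\theta\psi_1^*(Y^1)$.

The proximal map $\Phi_\theta=(\mathrm{id}+\partial\psi_\theta)^{-1}$ is 1-Lipschitz and is the gradient of a convex function. For $p=\Phi_\theta(x+y)$ we have
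$$\psi_\theta(x)\ge\psi_\theta(p)+(x+y-p)^\top(x-p),\qquad \psi_\theta^*(y)\ge p^\top y-\psi_\theta(p).$$
Adding them gives $\psi_\theta(x)+\psi_\theta^*(y)-x^\top y\ge|x-p|^2$, an inequality of Carlier (2023). Thus $\|X-\Phi_\theta(Z^\theta)\|^2\le t\kappa$.

(ii) Let $0<v\le t$ and $S=Z^i+\sqrt vB$. The mean Kullback–Leibler divergence of the conditional law of $Z^i$ given $S$ from the normal law $\mathcal N(S,vI)$ equals $H(S)-H(Z^i)$. By (11) this is at most $2N\kappa$.

The inequality of Talagrand (1996) bounds the squared Wasserstein distance from $\mathcal N(S,vI)$ by $2v$ times the divergence. Hence, on an extension, there is a standard normal $\xi$ independent of $S$ such that
$$\|Z^i-S-\sqrt v\,\xi\|^2\le4v\kappa. \tag{12}$$
Denote the law of $Z^i+\sqrt vB$ by $\mu^i_v$. The vector $S+\sqrt v\,\xi$ has law $\mu^i_{2v}$. By the triangle inequality, any two of the laws $\mu^i_v$, $0\le v\le t$, can therefore be coupled at $\|\cdot\|$-distance at most $4\sqrt{t\kappa}$.

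Let $P_v$ denote convolution with $\mathcal N(0,vI)$, and let $\beta$ be an independent Brownian motion in $\mathbb R^{mN}$. The matrices
$$M^i_v=(\nabla P_v\Phi_i)(Z^i+\beta_{t-v})$$
lie between $0$ and $I$ and form a martingale as $v$ decreases from $t$ to $0$. Their squared Frobenius norms are at most $mN$. By orthogonality of increments, there is $u=tk^{-j}$ with $0\le j<k$ such that
$$\sum_{i=0}^1\mathrm E|M^i_{u/k}-M^i_u|_{\mathrm F}^2\le2mN/k.$$
Put $\sigma=\sqrt u$ and $a_i=P_u\Phi_i$, and define
$$\zeta_i(z)=\bigl(\mathrm E|\Phi_i(z+\sigma B)-a_i(z)-\sigma\nabla a_i(z)B|^2\bigr)^{1/2}.$$
Itô's formula and isometry give
$$\mathrm E\,\zeta_i(Z^i+\beta_{t-u})^2=\int_0^u\mathrm E|M^i_v-M^i_u|_{\mathrm F}^2\,\mathrm dv\le\frac{3mNu}k,$$
where the integrand is bounded by $mN$ for $v<u/k$ and by $2mN/k$ otherwise.

By Gaussian integration by parts, $\zeta_i(z)$ is the $L^2$ distance of $\Phi_i(z+\sigma B)$ from the affine functions of $B$. Hence $\zeta_i$ is 1-Lipschitz. Coupling $\mu^i_{t-u}$ with $\mu^i_u$ as above, we obtain $N^{-1}\mathrm E\,\zeta_i(S^i)^2=o(\sigma^2)$.

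Now take $\xi^i$ from (12) with $v=u$. This gives the first relation in (10). Together with (i) it gives $X=\Phi_i(S^i+\sigma\xi^i)+o(\sigma)$, and the bound on $\zeta_i$ gives the second relation. □

### 4.2 The integral representation

**Theorem 14.** Assume $h(X)>-\infty$. Let $Y^0,Y^1$ be gradients of $X$ with $\ell(Y^{1/2})>-\infty$. Then there is a unique probability measure $\nu$ on $[-1,1]$ such that (2) holds for all $\theta\in[0,1]$. The value $-\infty$ can occur only at the endpoints.

By (9), the assumption on $Y^{1/2}$ holds as soon as $\ell(Y^0)$ or $\ell(Y^1)$ is finite.

*Proof.* We work on the windows of Lemma 13. Put
$$A=(X,Z^0,Z^1),\qquad S=(S^0,S^1),\qquad L(s)=\frac m2\log(2\pi\mathrm es^2).$$
Fix $\delta\in(0,1)$ and define
$$T=X+\delta\sigma B^2,\qquad r(\delta)=\sum_{i=0}^1\{h(X+\delta Z^i)-h(X)\}.$$
By (9) and Lemma 3(iii), $r(\delta)\ge0$ and $r(\delta)\to0$ as $\delta\to0$. The symbol $o(1)$ refers to $k\to\infty$ with $\delta$ fixed.

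*Step 1: $S$ adds little information to $T$.* The array $a_i(S^i)+\delta S^i$ converges locally to $X+\delta Z^i$. By (3), (4) and Lemma 3,
$$J(D_i+\delta I)\le h(X+\delta Z^i)-h(Z^i)+o(1).$$
By (10) and Lemma 4,
$$\bar H(T|S^i)=L(\sigma)+\tfrac12J(D_i^2+\delta^2I)+o(1)\le L(\sigma)+J(D_i+\delta I)+o(1).$$
Also $\bar I(A;S^i|T)=\bar H(S^i)+\bar H(T|S^i)-\bar H(T)-L(\sigma)$. Using (3), we get
$$0\le\bar I(A;S^i|T)\le h(Z^i)-h(X)+J(D_i+\delta I)+o(1). \tag{13}$$

Let $R$ be any variable such that $(A,T,R)$ is independent of $(B^0,B^1)$. Then
$$\bar I(A;S|T,R)=\bar H(S|T,R)-2L(\sigma)\le\sum_i\bar I(A;S^i|T)\le r(\delta)+o(1). \tag{14}$$

*Step 2: inversion of the affine approximation.* Let $N\pi_i(\delta)$ be the expected number of eigenvalues of $D_i$ below $\delta$. All eigenvalues lie in $[0,1]$, so
$$J(D_i+\delta I)\le m\log2+\pi_i(\delta)\log\delta.$$
By (13),
$$\limsup_k\pi_i(\delta)\le\frac{h(Z^i)-h(X)+m\log2}{\log(1/\delta)}.$$
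This holds for every $\delta$. Hence $\pi_i(\eta_k)\to0$ for every sequence $\eta_k\to0$.

Choose $\eta_k\in(0,1)$ tending to zero so slowly that the errors in (10) are $o(\eta_k\sigma)$. Define $G_i=\max(D_i,\eta_k)^{-1}$ by the functional calculus. Then $G_i\succeq I$ and
$$\|(I-G_iD_i)\xi^i\|^2\le\pi_i(\eta_k)\to0.$$
Therefore (10) gives $Z^i=S^i+G_i(X-a_i(S^i))+o(\sigma)$. With $G_\theta=(1-\theta)G_0+\theta G_1$, we obtain
$$Z^\theta=b_\theta+G_\theta X+o(\sigma). \tag{15}$$
Both $b_\theta$ and $G_\theta$ are functions of $S$, and neither depends on $\delta$.

*Step 3: the determinant formula.* Fix $\theta$, and put $Q=Z^\theta+\delta^2\sigma B^3$ and $C=(S,T)$. Each of $Q$ and $X$ is conditionally independent of $C$ given $A$. The chain rule therefore gives
$$\bar H(Q)-\bar H(X)=\bar H(Q|C)-\bar H(X|C)+\bar I(A;C|X)-\bar I(A;C|Q). \tag{16}$$

We bound the two information terms first. Lemma 13(i) gives
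$$\|T-\Phi_\theta(Q)\|^2\le m\delta^2\sigma^2(1+\delta^2+o(1)).$$
The isotropic normal law maximizes entropy for a given second moment, so
$$\bar I(A;T|Q)=\bar H(T|Q)-L(\delta\sigma)\le m\delta^2/2+o(1).$$
Also $\bar I(A;T|X)=0$. By (14), both information terms in (16) lie between $0$ and $r(\delta)+m\delta^2/2+o(1)$.

Next put $X'=X+\delta^2\sigma G_\theta^{-1}B^3$. By (15) and Lemma 4,
$$\bar H(Q|C)=J(G_\theta)+\bar H(X'|C)+o(1).$$
Since $G_\theta\succeq I$, we have $\|X'-T\|^2\le m\delta^2\sigma^2(1+\delta^2)$. Hence
$$\bar H(X|C)\le\bar H(X'|C)\le L(\delta\sigma)+m\delta^2/2.$$
On the other hand, (3) and (14) give
$$\bar H(X|C)=\bar H(X)+L(\delta\sigma)-\bar H(T)-\bar I(X;S|T)\ge L(\delta\sigma)-r(\delta)-o(1).$$

Insert these estimates in (16) and use (3). We obtain
$$\limsup_k\bigl|h(Z^\theta)-h(X)-J(G_\theta)\bigr|\le2r(\delta)+m\delta^2.$$
Letting $\delta\to0$ proves
$$h(X+Y^\theta)=h(X)+\lim_kJ(G_\theta). \tag{17}$$

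*Step 4: the measure.* The eigenvalues of $(G_0+G_1)^{-1}(G_1-G_0)$ lie in $[-1,1]$. Let $\nu_k$ be their mean empirical distribution. Then
$$J(G_\theta)-J(G_{1/2})=m\int\log(1+(2\theta-1)\lambda)\,\nu_k(\mathrm d\lambda).$$
For $0<\theta<1$ the integrand is continuous on $[-1,1]$. By (17), any weak limit point of $\nu_k$ gives (2) on $(0,1)$ for the pair $X+Y^0$, $X+Y^1$.

For $\alpha>0$, the field $\alpha X$ has the same gradients as $X$ and a finite entropy rate. Hence there is such a measure for the pair $\alpha X+Y^0$, $\alpha X+Y^1$. By (9) and Lemma 3(iii), $h(\alpha X+Y^\theta)\to h(Y^\theta)$ as $\alpha\to0$. A further weak limit gives (2) for $0<\theta<1$.

By (9), $h(Y^\theta)\ge h(Y^0)+m\log(1-\theta)$. With upper semicontinuity this shows that $h(Y^\theta)\to h(Y^0)$ as $\theta\to0$. The integral converges to its endpoint value by monotone convergence on each of $[-1,0]$ and $[0,1]$. The endpoint $\theta=1$ is treated in the same way.

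Finally, the Taylor coefficients of (2) at $\theta=1/2$ determine all moments of $\nu$, so $\nu$ is unique. □

Differentiation under the integral sign gives the stationary counterpart of the trace formula in the proof of Sei's theorem.

**Corollary 15.** Under the assumptions of Theorem 14, the function $\theta\mapsto\ell(Y^\theta)$ is real-analytic on $(0,1)$ and
$$\partial_\theta^2\ell(Y^\theta)=-\|Y^1-Y^0\|^2-m\int\left(\frac{2\lambda}{1+(2\theta-1)\lambda}\right)^2\nu(\mathrm d\lambda).$$
All its derivatives of positive even order are nonpositive there. □

## 5 Discussion

We extended the concavity of the g-flat log-likelihood to stationary fields and characterized the data laws for which it holds on all randomized gradients. For data with a finite entropy rate, we refined the inequality to an identity.

The results concern the expected log-likelihood per site. Proposition 6 identifies it with a limit of explicit window likelihoods for smooth finite-range potentials. We have not studied almost sure limits or the exact finite-dimensional marginals of a stationary model.

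Exact sampling does not carry over automatically. Corollary 12 shows that the gradient representation loses no entropy, but it need not be invertible. For example, a nonergodic field on $\mathbb Z$ is not an equivariant function of white noise. We also do not know whether (2) holds under the conditions of Theorem 10 alone, or whether the theorems have analogues for nonamenable groups.

## A Proofs of the entropy lemmas

*Proof of Lemma 3.* Write $K$ for the Kullback–Leibler divergence from a product measure. Shearer's inequality states that if each site belongs to at most $q$ of the sets $F_j$, then $\sum_jK(R_{F_j})\le qK(R)$ (see Madiman & Tetali 2010). We also use joint convexity and weak lower semicontinuity of the divergence.

(i) Take the one-site reference density $c\,\mathrm e^{-|x|}$. Then
$$H(V_F)=-K(V_F)+\sum_{s\in F}(\mathrm E|V_s|-\log c). \tag{18}$$
Fix $F$ and apply Shearer's inequality to the translates $tF\subset\Lambda_n$ with $t\in\Lambda_n$. Their number is $(1-o(1))|\Lambda_n|$. Convexity and lower semicontinuity give
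$$\liminf K(V^n)/|\Lambda_n|\ge K(V_F)/|F|.$$
The averaged first moments converge because the second moments are bounded. Thus $\limsup\bar H(V^n)\le H(V_F)/|F|$ for every $F$.

(ii) Let the alphabet have $b$ letters and take a finite set $F'\supset F$. Apply Shearer's inequality conditionally on $V^n$, with the uniform reference measure. Reducing the conditioning gives
$$|\Lambda_n|\log b-H(U^n|V^n)\ge\frac1{|F|}\sum_{t\in\Lambda_n:\,tF'\subset\Lambda_n}\bigl\{|F|\log b-H(U^n_{tF}|V^n_{tF'})\bigr\}.$$
Each summand is the divergence of the law of $(U^n_{tF},V^n_{tF'})$ from the product of the uniform law and the law of $V^n_{tF'}$. It is therefore convex and lower semicontinuous in the joint law. Hence
$$\limsup\bar H(U^n|V^n)\le H(U_F|V_{F'})/|F|.$$
Let $F'\uparrow\Gamma$, use martingale convergence, and take the infimum over $F$.

(iii) By (18), each $H(V_F)$ is upper semicontinuous, and so is their normalized infimum. The assertion on $H(U_e|V_e)$ follows from its expression as a divergence in (ii). □

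*Proof of Lemma 4.* The estimate is of the same kind as the HWI inequality of Otto & Villani (2000). Let $p$ be the conditional density of $Q=R+\sigma B$ given $S$. The function $\log p(x)+|x|^2/(2\sigma^2)$ is convex, and $\nabla\log p(Q)=-\mathrm E[B|Q,S]/\sigma$. With $D=R'-R$, Gibbs' inequality gives
$$H(Q+D|S)\le-\mathrm E\log p(Q+D)\le H(Q|S)+\frac1\sigma\mathrm E\bigl[D^\top\mathrm E[B|Q,S]\bigr]+\frac{\mathrm E|D|^2}{2\sigma^2}.$$
Divide by $N$ and apply the Cauchy–Schwarz inequality. Exchanging $R$ and $R'$ completes the proof. □
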